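# FEW ORDERS, LONG LIFETIMES: HOW FAR MARGINAL TESTS CAN CERTIFY A LOCAL MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-step test can ask whether the faults in a memory look independent on every set of $r$ records. We determine how long a horizon this information can certify when the records lie on a lattice and follow deterministic nearest-neighbor rules, which may vary with position and time. Faults have a sufficiently small rate $p$, are exactly $r$-wise independent at each step given the past, and may write arbitrary values. In every dimension at least two, the longest guaranteed lifetime of one bit, optimized over memories of all sizes, is a tower of exponentials of height exactly $\lfloor\log_2 r\rfloor$ with $p^{-\Theta(1)}$ on top. No fixed order therefore supports a threshold theorem: one fault law, drawn independently at each step, defeats every rule in a time that does not grow with the system. Conversely, order $O(2^{\log^* H})$ suffices to store a bit for $H$ steps, or to run a planar computation of size $H$ with polynomial overhead. The results concern exact marginals and fault-free encoding and decoding. They are not finite-sample guarantees.

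## 1 INTRODUCTION

Consider a system that protects one important bit by spreading it over many records, each repeatedly recomputed from its neighbors. An evaluator resets the system, runs one update, and notes where faults occur. Each record fails with the advertised small probability, and each pair fails independently. Under full independence, classical threshold theorems say that enough redundancy preserves the bit for as long as desired (Toom, 1980; Gács, 1986). The evaluator has checked only pairs. How much of the guarantee survives?

Anonymous (2027), studying tests of memory compaction, showed that complete marginal tables can hide large differences in long-horizon risk. Those examples are fragile by design, since every record responds to one global trigger. They leave open whether a well-built memory can be certified from low-order marginals anyway.

We take up three questions. Can redundancy compensate for a fixed order of testing? How quickly does the certifiable horizon grow with that order? Which assumptions are responsible?

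The first answer is that, on a lattice, redundancy cannot compensate. When faults may write arbitrary values, there is an exactly $r$-wise independent fault law under which every deterministic local rule loses its bit in bounded time. The bound does not depend on the number of records, the alphabet, the encoding, or the decoder. Fault sets at different times are independent and identically distributed.

The second answer is that each doubling of the order buys exactly one exponential. In dimension at least two and for small $p$, single-record marginals certify a horizon $p^{-\Theta(1)}$. Pairs and triples certify $\exp(p^{-\Theta(1)})$. Orders four through seven certify a double exponential, and so on. One hierarchical construction attains every height without knowing $r$ or $p$, and it protects computation as well as storage.

The third answer identifies what the tower depends on. Its finiteness comes from geometry: on an expander, pairwise independence already certifies unbounded lifetimes. Its height comes from two-sided information: upper bounds on order-$r$ joint fault probabilities certify only $O(p^{-r})$ steps.

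The contribution is a matching impossibility theorem and construction for local fault tolerance under bounded independence. We make no attempt to optimize constants, and the permitted fault rate is very small.

## 2 Related work

Theorems 1 and 19 of Anonymous (2027) compute the risk ambiguity left by single-coordinate marginals and by all proper marginals in two specific families. Their Theorem 14 gives a bound for local rules that is sharp for one step. We keep their interface of exact one-step moments and declared supports, and optimize over the system being tested.

Reliable storage and computation under independent faults go back to von Neumann (1956), with expander-based restoration due to Pippenger (1985). Lattice constructions include Tsirelson (1978), Toom (1980), and Gács (1986). Random fault locations with adversarial effects are a standard model. Threshold theorems also extend to noise in which every set $S$ of locations fails with probability at most $p^{|S|}$ (Aliferis et al., 2006; Aharonov & Ben-Or, 2008), a hypothesis involving all orders. Kalai (2011) questions such hypotheses for quantum devices, and Bombín (2016) relaxes them in time. Gál & Szegedy (1995) treat adversarial faults in circuits without geometric constraints. We know of no earlier determination of memory lifetime under bounded independence at each step.

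The closest mathematical work is Benjamini, Gurel-Gurevich & Peled (2012). They show that, for every $r$, an $r$-wise independent percolation on a lattice can be made to percolate or not, regardless of its density. Placed on space-time, such a law need not be $r$-wise independent conditional on earlier steps, which is what we require. We adapt their device for passing from order $s$ to order $2s+1$ (their Lemma 22). We also use the duality between bounded independence and polynomial majorants (their Proposition 4; Bazzi, 2009), inside the robust dynamic programming recursion of Iyengar (2005) and Nilim & El Ghaoui (2005). The step in which two runs imitate each other is in the spirit of symmetrization for arbitrarily varying channels (Csiszár & Narayan, 1988).

## 3 Model and test interface

Let $\Lambda\subset\mathbb Z^D$ be finite and nonempty, with the $\ell_\infty$ distance, and let $\Sigma$ be a finite alphabet. A *rule* is a sequence of maps $\Phi_t:\Sigma^\Lambda\to\Sigma^\Lambda$ such that $\Phi_t(x)(v)$ depends only on sites within distance one of $v$. It may vary with $v$ and $t$.

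A *run* is a process $(X_t,F_t)$, adapted to a filtration $(\mathcal F_t)$, with fault sets $F_t\subseteq\Lambda$ and

$$X_t(v)=\Phi_t(X_{t-1})(v)\qquad\text{for }v\notin F_t. \tag{1}$$

Values on $F_t$ are unrestricted. In particular, a fault may be harmless.

Let $\mathcal A_\Lambda(r,p)$ be the set of laws of a random subset $F\subseteq\Lambda$ satisfying

$$\Pr(S\subseteq F)=p^{|S|}\qquad\text{for all }S\subseteq\Lambda,\ |S|\le r. \tag{2}$$

These are the $r$-wise independent laws of rate $p$. A run is *$(r,p)$-compatible* if the conditional law of $F_t$ given $\mathcal F_{t-1}$ always lies in $\mathcal A_\Lambda(r,p)$. It is a *$\nu$-run* if that conditional law always equals $\nu$.

A *memory* consists of $\Lambda$, $\Sigma$, a rule, two initial states $x^0,x^1$, and a fault-free decoder $\psi:\Sigma^\Lambda\to\{0,1\}$. The risk of a run from $x^a$ is $\Pr\{\psi(X_H)\ne a\}$. The memory is *certified at horizon $H$* if every compatible run from either initial state has risk at most $1/3$. Define

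$$H_D(r,p)=\sup\{H:\text{ some memory in dimension }D\text{ is certified at horizon }H\}.$$

The supremum allows unlimited redundancy.

This is a supported moment class in the sense of Anonymous (2027). Adjoin the clock and the latest fault set to the state. Then (1) is a declared support, and (2) fixes the retained moments at every input. History dependence does not increase the worst risk on this clocked state. Indeed, replacing each transition by the conditional law of $(X_t,F_t)$ given $X_{t-1}$ preserves compatibility and the law of every $X_t$.

Write $\exp^{(0)}(x)=x$ and $\exp^{(j+1)}(x)=\exp(\exp^{(j)}(x))$. Logarithms are natural unless marked. The iterated logarithm $\log^*x$ counts the logarithms needed to bring $x$ to at most one.

## 4 How long a horizon can order-$r$ information certify?

### 4.1 Each doubling of the order buys one exponential

**Theorem 1 (Certifiable horizon).** *There is an absolute constant $c>0$, and for each $D\ge2$ a constant $p_0(D)>0$, such that for all $0<p\le p_0(D)$ and all $r\ge1$,*

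$$\exp^{(j)}(p^{-c})\ \le\ H_D(r,p)\ \le\ \exp^{(j)}(p^{-2}),\qquad j=\lfloor\log_2r\rfloor. \tag{3}$$

*For fixed such $D$ and $p$, the least $r$ with $H_D(r,p)\ge H$ is therefore $\Theta(2^{\log^*H})$.*

The constants in (3) do not depend on $r$. All orders from $2^j$ to $2^{j+1}-1$ are thus equivalent up to a polynomial change in the fault rate. The two inequalities come from Theorems 2 and 3.

### 4.2 One fault law defeats every local rule

**Theorem 2 (Size-independent forgetting).** *Let $D\ge1$, let $p>0$ be sufficiently small in terms of $D$, and let $j\ge0$. Put $T^*=\exp^{(j)}(p^{-2})$. For each finite $\Lambda\subset\mathbb Z^D$ there is a law $\nu\in\mathcal A_\Lambda(2^{j+1}-1,p)$ with the following property. For every alphabet, rule, pair of states $x,y$, and horizon $H$, there are $\nu$-runs $X$ from $x$ and $Y$ from $y$ such that*

$$d_{\rm TV}(X_H,Y_H)\le4^{-\lfloor H/T^*\rfloor}.$$

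The proof is an induction on the order. Suppose order-$s$ faults can make any two runs hard to distinguish in time $T$, whatever the size of the system. On a block of $m$ sites, repeating this attack leaves an inverse-polynomial difference. Each run then imitates the other's residual, which makes their laws exactly equal. This takes time $O(sT\log(m/p))$, much less than the side of a large block. Only a thin boundary layer can still carry a disagreement, and $D+1$ shifted partitions remove it.

Independent order-$s$ laws on bounded blocks occur as a constant-weight component of an order-$(2s+1)$ law. Waiting for enough consecutive draws from the right components costs one exponential. Appendix A gives the proof.

## 5 What a single hierarchy achieves

**Theorem 3 (Computation under bounded independence).** *There are absolute constants $c,p_1>0$ with the following property. Take a binary rule $\Phi$ on a finite $\Lambda\subset\mathbb Z^2$, a horizon $H\ge1$, and $0<\delta\le1/2$. Put $Q=|\Lambda|H/\delta$. There are a binary rule on $Q^{O(1)}$ sites of $\mathbb Z^2$, a running time $H\le H'\le Q^{O(1)}$, and a fault-free encoder and decoder, none depending on the order or rate of the faults, such that the following holds. If*

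$$0<p\le p_1\qquad\text{and}\qquad Q\le\exp^{(j)}(p^{-c}),$$

*then every $(2^j,p)$-compatible run from the encoding of any $x$ decodes at time $H'$ to $\Phi_H\circ\cdots\circ\Phi_1(x)$ with probability at least $1-\delta$.*

The encoder is repetition and the decoder is recursive majority. Each level of the construction replaces a site by a $w\times w$ block and a step by $O(w)$ steps. A block tolerates any pattern of up to $\alpha w^2$ nearby faults per period, for a constant $\alpha>0$.

The difficulty is in the analysis, because a block failure is a high-degree function of the faults. Suppose order $s$ certifies that blocks of some level rarely fail. Duality bounds the failure indicator by a martingale whose increments have degree $s$ in the current faults. Under order $2s$, the martingales of distant blocks are uncorrelated, so the density of failed blocks is almost always small. A much larger block can then fail only by accumulating damage over many separate periods, which is exponentially unlikely. Appendix B gives the proof.

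## 6 Geometry, exactness, and fault values

**Proposition 4 (Role of the assumptions).**

*(a) There is an absolute constant $d$ such that, for all large even $N$, some binary memory with nearest-neighbor updates on a $d$-regular graph of $N$ vertices has risk at most $4dH/N$ in every $(2,p)$-compatible run, for $p\le1/(4d)$.*

*(b) If the equalities in (2) are weakened to upper bounds, no memory is certified at a horizon $H\ge2p^{-r}$. If they are required only to additive accuracy $\eta\in(0,1]$, none is certified at $H\ge2/\eta$.*

*(c) In Theorem 2, suppose the memory is binary, its rule and decoder are nondecreasing, and $H\ge T^*$. For some bit $a$, the run from $x^a$ that sets every site of $F_t\sim\nu$ to $1-a$ has risk at least $3/8$.*

Part (a) shows that bounded degree alone does not cause the obstruction. Part (b) shows that an argument using only the customary one-sided bounds needs order $\Omega(\log H)$ at fixed $p$, compared with $\Theta(2^{\log^*H})$ in Theorem 1.

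Part (c) removes the adversary for monotone memories, including those based on Toom's rule. At every input, the resulting kernel has exactly the same order-$r$ output marginals as the kernel with independent stuck-at faults. Proofs are in Appendix C.

## 7 Discussion

On a lattice, no fixed amount of marginal information yields an unlimited horizon, yet the order required grows extraordinarily slowly. The limit belongs to the test and the geometry together, so enlarging the memory does not remove it.

Several questions remain. We do not determine the exponent of $p$ in (3), and we prove no matching lower bound in dimension one. Outside the monotone case, Theorem 2 uses the freedom to choose fault values, so it does not cover general rules under pure bit flips. Randomized and quantum rules are not treated.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI model. It has not been refereed or machine-checked.

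## A Forgetting in size-independent time

Throughout the appendices, $0<p\le1/2$ and $\pi$ denotes the law of independent faults of rate $p$. Inequalities between laws are pointwise.

### A.1 Hiding one law inside another

**Lemma 5 (Hiding).** *Let $|B|=m$, let $\nu$ be any law on subsets of $B$, let $r\ge1$, and let $0<q\le(p/m)^r$. There is a law $\nu'$ with $q\nu+(1-q)\nu'\in\mathcal A_B(r,p)$.*

*Proof.* The functions

$$\chi_S(F)=\prod_{v\in S}\frac{\mathbf 1\{v\in F\}-p}{\sqrt{p(1-p)}}$$

are orthonormal under $\pi$. A law lies in $\mathcal A_B(r,p)$ exactly when it gives mean zero to every $\chi_S$ with $1\le|S|\le r$. Put $g=\sum_{|S|\le r}(\mathbb E_\nu\chi_S)\chi_S$. Then $\mathbb E_\pi g=1$ and

$$|g|\le\sum_{k\le r}\binom mk\Big(\frac{1-p}p\Big)^k\le\Big(1+\frac{m(1-p)}p\Big)^r\le(m/p)^r.$$

Hence $\nu'=\pi\cdot(1-qg)/(1-q)$ is a probability law. For $1\le|S|\le r$ it satisfies $(1-q)\mathbb E_{\nu'}\chi_S=-q\,\mathbb E_\nu\chi_S$. □

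**Lemma 6 (Doubling the order).** *Partition $\Lambda$ into blocks $B$ of at most $m$ sites, and let $\nu_B\in\mathcal A_B(s,p)$. Some $\nu\in\mathcal A_\Lambda(2s+1,p)$ satisfies $\nu\ge(p/m)^{2s+1}\bigotimes_B\nu_B$.*

*Proof.* Put $q=(p/m)^{2s+1}$. Lemma 5 gives $\nu'_B$ with $q\nu_B+(1-q)\nu'_B\in\mathcal A_B(2s+1,p)$. By linearity, $\nu'_B\in\mathcal A_B(s,p)$. Set

$$\nu=q\bigotimes_B\nu_B+(1-q)\bigotimes_B\nu'_B.$$

If $|S|\le2s+1$, at most one block contains more than $s$ points of $S$. In $\nu(S\subseteq F)$, every other block contributes the factor $p^{|S\cap B|}$ to both products. The exceptional block, if there is one, contributes its probability under the mixture, which is also $p^{|S\cap B|}$. □

### A.2 Pairings

Let $\Delta(x,y)$ be the set of sites where $x$ and $y$ differ. Let $Z^{+t}$ be the set of sites of $\Lambda$ within distance $t$ of $Z$. A run *alters* $v$ at time $t$ if $X_t(v)\ne\Phi_t(X_{t-1})(v)$.

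A *$\nu$-pairing of length $T$ from $(x,y)$* consists of:

- a $\nu$-run $X$ from $x$ and a $\nu$-run $Y$ from $y$, each altering only sites of $\Delta(x,y)^{+t}$ at time $t\le T$;
- a coupling of the laws of $X_T$ and $Y_T$.

Each run has its own filtration. Only the final states are coupled, and the coupling need not be causal.

**Lemma 7 (Rules for pairings).**

*(a) At time $t$, both runs agree with the fault-free evolution of $x$ outside $\Delta(x,y)^{+t}$. In particular, $\Delta(X_T,Y_T)\subseteq\Delta(x,y)^{+T}$.*

*(b) Suppose a $\nu$-pairing of length $T$ has coupling $\omega$. For each pair in its support, take a $\nu$-pairing of length $T'$ for the remaining rule. The $\omega$-mixture of their couplings is the coupling of a $\nu$-pairing of length $T+T'$.*

*(c) If $\nu\ge q\nu'$ with $0<q<1$, a $\nu'$-pairing of length $T$ with coupling $\omega'$ yields a $\nu$-pairing with coupling $\omega\ge q^T\omega'$.*

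*Proof.* For (a), use induction on $t$. A site outside $\Delta(x,y)^{+t}$ is unaltered, and its neighbors lie outside $\Delta(x,y)^{+(t-1)}$.

For (b), the first run privately samples $y'$ from the conditional law under $\omega$ given its state $X_T$. It then follows the first run of the pairing from $(X_T,y')$. The second run acts symmetrically. In each run the selected pair has law $\omega$, so the final laws are the marginals of the stated mixture. Part (a) gives the required restriction on altered sites.

For (c), write $\nu=q\nu'+(1-q)\nu''$ and choose a component by a fresh coin at each step. Each run follows its counterpart in the given pairing until $\nu''$ is first chosen. From then on it draws faults from $\nu$ and alters nothing. Its final law contains the original final law with weight $q^T$. Couple these parts by $\omega'$ and the remainders arbitrarily. □

By (a), equal states stay equal. A pairing can also be lengthened by steps that alter nothing.

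### A.3 The induction

Let $\mathsf P(s,T)$ be the following statement, for fixed $D$ and $p$. Every finite nonempty $\Lambda\subset\mathbb Z^D$ has a law $\nu_\Lambda\in\mathcal A_\Lambda(s,p)$ such that:

1. $\nu_\Lambda(F=\Lambda)\ge\frac12(p/|\Lambda|)^s$;
2. for every alphabet, rule, and pair of states, some $\nu_\Lambda$-pairing of length $T$ has $\Pr(X_T\ne Y_T)\le1/2$.

The statement $\mathsf P(1,\lceil1/p\rceil)$ holds. Let $F=\Lambda$ with probability $p$ and $F=\varnothing$ otherwise. When $F_1=\Lambda$, the first run writes $\Phi_1(y)$. The second run alters nothing. This merges the states with probability at least $p$, and Lemma 7(b) allows repetition.

**Lemma 8 (Exact merging on a block).** *Assume $\mathsf P(s,T)$ and $|B|\le m$. Put $k=\lceil\log_2(2(m/p)^s)\rceil$ and $\tau=kT+1$. For every rule on $B$ and pair of states, some $\nu_B$-pairing of length $\tau$ has $X_\tau=Y_\tau$ almost surely.*

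*Proof.* Concatenate $k$ pairings. At time $kT$ the disagreement probability is some $\eta\le2^{-k}\le\nu_B(F=B)$. If $\eta=0$, add an idle step.

Otherwise, condition on agreement or disagreement to write the laws of $\Phi_\tau(X_{kT})$ and $\Phi_\tau(Y_{kT})$ as

$$(1-\eta)\kappa+\eta\mu_X\qquad\text{and}\qquad(1-\eta)\kappa+\eta\mu_Y.$$

Put $\theta=\eta/(1+\eta)$. In each run, use private randomness to select a subevent of $\{F_\tau=B\}$ that has probability $\theta$ and is independent of the past. On this event the first run writes a fresh sample from $\mu_Y$, and the second writes one from $\mu_X$. Off this event they alter nothing.

Since $(1-\theta)\eta=\theta$, both final laws equal

$$(1-\theta)(1-\eta)\kappa+\theta\mu_X+\theta\mu_Y.$$

Couple them identically. By Lemma 7(a) and locality, all states involved agree outside $\Delta(x,y)^{+\tau}$, so only permitted sites are altered. □

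**Lemma 9 (One exponential per doubling).** *There is $T_{\min}(D)$ such that $\mathsf P(s,T)$ implies $\mathsf P(2s+1,\lfloor\exp(T^{5/4})\rfloor)$ whenever $T\ge\max\{T_{\min}(D),1/p\}$ and $s\le\log T$.*

*Proof.* Put $h=T^2$, $\ell=(D+1)h$, and $m=\ell^D$, and take $\tau$ from Lemma 8. The hypotheses give $\log(m/p)=O_D(\log T)$ and $\tau=O_D(T\log^2T)$. Thus, for large $T$,

$$h\ge2(D+1)\tau. \tag{4}$$

For $i=0,\dots,D$, cut every coordinate axis at the points of $ih-\frac12+\ell\mathbb Z$. This partitions $\Lambda$ into blocks of at most $m$ sites. Let $\rho_i$ be the product of the laws $\nu_B$ over these blocks. Let $\partial_i$ be the set of sites having some coordinate at distance less than $\tau$ from a cut of partition $i$.

*Step 1: one partition.* We claim that every pair of states has a $\rho_i$-pairing of length $\tau$ with $\Delta(X_\tau,Y_\tau)\subseteq\partial_i$ almost surely.

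Define a rule on each block $B$ by replacing inputs from outside $B$ with a fixed symbol. Apply Lemma 8 to the restricted initial states to obtain runs $X^B$ and $Y^B$.

The run $X$ simulates the runs $X^B$ independently and takes the union of their fault sets. Wherever a block run alters a site, $X$ writes the same value. Elsewhere it follows $\Phi$. This is a $\rho_i$-run that alters only permitted sites. By induction on $t$, we have $X_t(v)=X^B_t(v)$ whenever $\{v\}^{+t}\subseteq B$. Define $Y$ likewise.

Couple the histories of $X^B$ and $Y^B$ so that their final states agree, independently over blocks. The induced coupling has $X_\tau=Y_\tau$ outside $\partial_i$.

*Step 2: the fault law.* Lemma 6 gives $\nu^{(i)}\in\mathcal A_\Lambda(2s+1,p)$ with $\nu^{(i)}\ge(p/m)^{2s+1}\rho_i$. Lemma 5 gives $\sigma\in\mathcal A_\Lambda(2s+1,p)$ with $\sigma(F=\Lambda)\ge(p/|\Lambda|)^{2s+1}$. Set

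$$\nu=\frac12\sigma+\frac1{2(D+1)}\sum_{i=0}^D\nu^{(i)},\qquad q=\frac{(p/m)^{2s+1}}{2(D+1)}.$$

This law satisfies condition 1, and $\nu\ge q\rho_i$ for every $i$.

*Step 3: a sweep.* By Step 1 and Lemma 7(c), every pair has a $\nu$-pairing of length $\tau$ whose final disagreement lies in $\partial_i$ with probability at least $q^\tau$. Concatenate these pairings for $i=0,\dots,D$. All $D+1$ events occur with probability at least $\zeta=q^{(D+1)\tau}$.

Suppose they occur and a disagreement remains at $v$. By Lemma 7(a), $v$ lies within distance $(D-i)\tau$ of $\partial_i$ for every $i$. So each partition has a cut at distance less than $(D+1)\tau$ from some coordinate of $v$. There are $D+1$ partitions and $D$ coordinates, so two partitions use the same coordinate. Their cuts are at least $h$ apart, which contradicts (4).

A sweep therefore merges any pair with probability at least $\zeta$. After $\lceil1/\zeta\rceil$ sweeps the disagreement probability is at most $1/e$. Since $\log(1/q)=O_D(\log^2T)$, the total length is

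$$(D+1)\tau\lceil1/\zeta\rceil\le\exp\big(O_D(T\log^4T)\big)\le\exp(T^{5/4})$$

for large $T$. Idle steps complete the pairing. □

*Proof of Theorem 2.* Put $s_j=2^{j+1}-1$, $T_0=\lceil1/p\rceil$, and $T_{j+1}=\lfloor\exp(T_j^{5/4})\rfloor$. For small $p$ we have $s_0\le\log T_0$, and inductively $s_{j+1}\le3\log T_j\le\log T_{j+1}$. Lemma 9 therefore gives $\mathsf P(s_j,T_j)$ for all $j$.

Also $T_0^{3/2}\le p^{-2}$ and $T_{j+1}^{3/2}\le\exp(\frac32T_j^{5/4})\le\exp(T_j^{3/2})$. Hence $2T_j\le T_j^{3/2}\le T^*$. Concatenate $2\lfloor H/T^*\rfloor$ pairings of length $T_j$ and pad to length $H$. The resulting coupling bounds the total variation distance as claimed. □

## B Reliable computation under bounded independence

We use two published results.

- For fixed $d\ge3$ and all sufficiently large even $N$, there is a $d$-regular graph on $N$ vertices whose adjacency eigenvalues, apart from one equal to $d$, have absolute value at most $2\sqrt{d-1}+1$ (Friedman, 2008).
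- Every permutation of the sites of an $a\times b$ grid can be realized in $O(a+b)$ rounds of disjoint swaps between adjacent sites (Alon et al., 1994).

### B.1 One level of simulation

Fix $d=3^{21}$, and take a graph as above on $[N]$. Its nontrivial eigenvalues have absolute value at most $3\sqrt d$.

**Lemma 10 (Restoration).** *If $S\subseteq[N]$ and $|S|\le9N/d$, at most $N/(2d)$ vertices have $2^{21}$ or more neighbors in $S$.*

*Proof.* For the adjacency matrix $\mathsf G$,

$$\|\mathsf G\mathbf 1_S\|_2^2\le d^2|S|^2/N+9d|S|\le162N.$$

The number of such vertices is therefore at most $162N/4^{21}=162(3/4)^{21}N/d\le N/(2d)$. □

We work on all of $\mathbb Z^2$ until the final truncation. A *circuit* is a binary rule in which each location $(v,t)$ applies a gate to a list of at most nine distinct sites within distance one of $v$. Some gates may be designated *votes*. A vote is the majority of three inputs that are equal in the fault-free evolution of every initial state under consideration. All other gates, including copies, are *plain*.

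No location at time zero is *tainted*. A later location is tainted if it is faulty, or is plain with a tainted input, or is a vote with at least two tainted inputs. By induction, every untainted location holds its fault-free value.

**Lemma 11 (Block simulation).** *There are absolute constants $\alpha\in(0,1)$ and $C,w_0\in\mathbb N$ with the following property. For every integer $w\ge w_0$, each circuit $\Gamma$ has a simulating circuit $\Gamma'$. Each site becomes a $w\times w$ block with $N$ designated data sites, and each step becomes a period of $Cw$ steps. Blocks are initialized by repetition. Without faults, every data site of block $v$ holds the value of $(v,t)$ at the end of period $t$.*

*Given faults in $\Gamma'$, declare $(v,t)$ faulty in $\Gamma$ if the 25 blocks indexed within distance two of $v$ contain more than $\alpha w^2$ faults during period $t$. If $(v,t)$ is untainted, at most $N/d$ of its data sites are tainted at the end of that period.*

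*Proof.* Let $N$ be the largest even integer at most $\lfloor w/3\rfloor^2/(9d)$. For large $w$, the graph exists and $N\ge w^2/(100d)$. Put $\alpha=1/(200d^3)$.

*Formulas.* Each new data bit $i\in[N]$ of block $v$ is computed by its own formula. For every graph neighbor $a$ of $i$, apply the gate of $(v,t)$ to the $a$-th data bits of its input blocks, keeping the gate's designation as plain or vote. Combine the $d$ results by a ternary tree of votes of depth 21. The fault-free values are as claimed, so all designated votes are valid. Each old data bit feeds at most $d$ formulas in each of at most nine blocks.

*Layout.* A block contains at least $9dN$ disjoint $3\times3$ cells. Within a cell, one step can duplicate a value or evaluate a gate. Between such steps, we permute the contents of the block in $O(w)$ steps, implementing each swap by two copy gates.

First make the required copies of each data bit inside its own block, using a constant number of duplication rounds. Then move each copy horizontally to the column of its destination block, and vertically to that block. Four rounds of permutations within disjoint pairs of adjacent blocks suffice, two for each direction. At most $18dN\le w^2$ needed values occupy a block between these rounds.

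Finally, evaluate the formulas one layer at a time and move their outputs to the data sites. There are constantly many phases, each of length $O(w)$. Pad them to common lengths totaling $Cw$.

*Taint.* We use induction on $t$. Suppose $(v,t)$ is untainted. Let $S$ be the set of indices $a$ at which the tainted old data bits would taint the applied gate. For a plain gate all input locations are untainted, so $|S|\le9N/d$. For a vote at least two are untainted, so $|S|\le2N/d$.

An output with no faulty ancestor in this period can be tainted only if it has at least $2^{21}$ neighbors in $S$. By Lemma 10, there are at most $N/(2d)$ such outputs.

All ancestors in this period of the outputs of $v$ lie in the 25 stated blocks. One fault is an ancestor of at most $d$ of these outputs, since it affects either a single formula or copies of a single old data bit. As $(v,t)$ is not faulty, at most $d\alpha w^2\le N/(2d)$ further outputs are tainted. □

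### B.2 The hierarchy and its robust failure probabilities

Put $A=25/\alpha$. Fix an absolute integer $W_1$ with $W_1^{1/10}\ge\max\{w_0,C^4,AC\}$ and $W_1^{1/20}\ge18C$. Put $W_0=U_0=1$ and $w_1=W_1$, and for $k\ge1$ define

$$w_{k+1}=\lceil W_k^{1/10}\rceil,\qquad W_{k+1}=w_{k+1}W_k,\qquad U_k=C^kW_k.$$

For $k\ge1$ these satisfy

$$W_k^{11/10}\le W_{k+1}\le W_k^2,\qquad U_k\le W_k^{5/4}. \tag{5}$$

Level zero is physical. Level $k$ simulates level $k+1$ by Lemma 11 with $w=w_{k+1}$. A level-$k$ site therefore occupies a square of side $W_k$, and a level-$k$ step lasts $U_k$ physical steps.

Let $\xi_k(v,t)$ indicate that the level-$k$ location $(v,t)$ is faulty. This is a function of the physical fault sets alone. It depends only on the $U_k$ physical steps of that location. Since $2(W_k+\dots+W_1)\le3W_k$, it also depends only on a *region* of $7\times7$ level-$k$ squares centered at $v$, which has $49W_k^2$ physical sites.

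Fix an order $s$ and a level-$k$ location with region $R$. On histories $\mathbf h$ of fault sets in $R$ during its $U_k$ steps, define

$$V_{U_k}=\xi_k,\qquad V_{n-1}(\mathbf h)=\max_{\nu\in\mathcal A_R(s,p)}\mathbb E_{F\sim\nu}V_n(\mathbf h,F),\qquad\epsilon_k(s)=V_0. \tag{6}$$

The number $\epsilon_k(s)$ does not depend on the location and is nonincreasing in $s$. Under every $(s,p)$-compatible fault process, $V_n$ is a supermartingale, so

$$\mathbb E[\xi_k(v,t)\mid\mathcal F_{(t-1)U_k}]\le\epsilon_k(s). \tag{7}$$

The maximizing laws in (6), with independent faults outside $R$, attain this bound.

Markov's inequality gives $\epsilon_{k+1}(1)\le ACw_{k+1}\epsilon_k(1)\le w_{k+1}^2\epsilon_k(1)$. Since $\epsilon_0(1)=p$,

$$\epsilon_k(1)\le pW_k^2. \tag{8}$$

### B.3 Twice the order gives concentration

**Lemma 12 (Concentration of certified failures).** *Consider $n$ distinct sites at level $b\ge1$ and one level-$b$ step $t$. Under every $(2s,p)$-compatible fault process, for all $z>0$,*

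$$\Pr\Big\{\sum_v\xi_b(v,t)\ge n\epsilon_b(s)+z\Big\}\le\frac{169\,n\,U_b\,(49W_b^2/p)^s\,\epsilon_b(s)}{z^2}.$$

*Proof.* Put $m=49W_b^2$, and number the physical steps of $t$ by $u=1,\dots,U_b$. Let $V_{v,u}$ be the order-$s$ value process (6) for site $v$.

For each history $\mathbf h$, linear programming duality gives a polynomial $f_{v,u}$ of degree at most $s$ in the current fault indicators of the region, with

$$f_{v,u}(F)\ge V_{v,u}(\mathbf h,F)\ge0,\qquad\mathbb E_\pi f_{v,u}=V_{v,u-1}(\mathbf h)\le1.$$

By Lemma 5, any given fault set has mass at least $(p/m)^s$ under some order-$s$ law. That law gives $f_{v,u}$ the same mean as $\pi$ does. Hence $f_{v,u}\le(m/p)^s$ everywhere.

Set $Z_v=\sum_u\big(f_{v,u}(F_u)-V_{v,u-1}\big)$. Telescoping gives $\xi_b(v,t)\le\epsilon_b(s)+Z_v$.

The summands of $Z_v$ are martingale differences, so summands at different steps are uncorrelated. At a common step, the product of two summands has degree at most $2s$ given the past. Its conditional mean therefore equals its mean under $\pi$. It follows that $\mathbb EZ_vZ_{v'}=0$ when the two regions are disjoint, and that

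$$\mathbb EZ_v^2\le(m/p)^s\sum_u\mathbb EV_{v,u-1}\le U_b(m/p)^s\epsilon_b(s).$$

Each region meets at most $13^2=169$ regions, including itself. Bound the remaining covariances by Cauchy–Schwarz, and apply Chebyshev's inequality to $\sum_vZ_v$. □

### B.4 Concentration gives one exponential

Define the absolute constants $\beta=\log(2A)/\log(11/10)$ and $\gamma=1/(5\beta+5)$.

**Lemma 13 (Extending the certified levels).** *Let $b,s\ge1$. Suppose that*

$$p^{-s}\epsilon_b(s)\le W_b^{2s}, \tag{9}$$

*and that $\epsilon_k(s)\le W_k^{-1/2}$ for all $k\ge b$ with $W_k\le W_b^{32s}$. Then $\epsilon_i(2s)\le W_i^{-1/2}$ for all $i\ge b$ with $W_i\le\exp(W_b^\gamma)$.*

*Proof.* We use induction on $i$. If $W_i\le W_b^{32s}$, monotonicity in the order gives the claim. Assume therefore that $W_i>W_b^{32s}$ and that the claim holds for $b\le k<i$. Fix a $(2s,p)$-compatible fault process. It suffices to bound $\Pr\{\xi_i(0,1)=1\}$.

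Put $\Lambda_i=\{0\}$. For $b\le k<i$, let $\Lambda_k$ consist of the level-$k$ sites in blocks indexed within distance two of $\Lambda_{k+1}$. These sites lie in the region of the top location, so $|\Lambda_k|\le49(W_i/W_k)^2$. Define the normalized fault count

$$M_k(t)=(W_k/W_i)^2\sum_{v\in\Lambda_k}\xi_k(v,t).$$

Then $M_i(1)=\xi_i(0,1)$. A faulty level-$(k+1)$ location requires more than $\alpha w_{k+1}^2$ level-$k$ faults, and each of those is counted by at most 25 locations. Hence

$$M_{k+1}(t)\le A\sum_{t'}M_k(t'), \tag{10}$$

where $t'$ ranges over the $Cw_{k+1}$ level-$k$ steps inside $t$.

*Step 1: no single step has many failures.* Put $\lambda=W_b^{1/5}$ and $J=(W_i/W_b)^2$. Let $G_k(t)$ be the event that $M_b(t')\le1/\lambda$ for every level-$b$ step $t'$ inside the level-$k$ step $t$.

We have $|\Lambda_b|\epsilon_b(s)\le49JW_b^{-1/2}\le J/(2\lambda)$. Apply Lemma 12 with $z=J/(2\lambda)$, and sum over the $U_i/U_b$ level-$b$ steps. By (5) and (9),

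$$\Pr\{G_i(1)^c\}\le\frac{4\cdot169\cdot49\;U_i\,49^sW_b^{4s}\lambda^2}{J}\le\tfrac12W_b^{8s}W_i^{-3/4}\le\tfrac12W_i^{-1/2}. \tag{11}$$

The middle inequality uses $W_b\ge18^{20}$. The last uses $W_i>W_b^{32s}$.

*Step 2: small contributions rarely accumulate.* Put $\widetilde M_k(t)=M_k(t)\mathbf 1_{G_k(t)}$. Since $G_{k+1}(t)\subseteq G_k(t')$ for $t'$ inside $t$, inequality (10) also holds for $\widetilde M$. With $\lambda_k=\lambda(2A)^{-(k-b)}$, we claim that

$$\mathbb E\big[\exp(\lambda_k\widetilde M_k(t))\mid\mathcal F_{(t-1)U_k}\big]\le e,\qquad b\le k\le i. \tag{12}$$

For $k=b$, the exponent is at most one. Suppose (12) holds at some $k<i$. Write $Y=\lambda_k\widetilde M_k(t')$, and let $\mathbb E'$ be expectation conditional on the past at the start of $t'$. By (7) and the induction on $i$,

$$\mathbb E'Y\le49\lambda W_k^{-1/2}\le49W_k^{-3/10}.$$

For $y\ge0$, the number $e^{y/2}-1$ is at most both $(y/2)e^{y/2}$ and $e^{y/2}$. It is therefore at most $\sqrt{y/2}\,e^{y/2}$. Cauchy–Schwarz now gives

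$$\mathbb E'e^{Y/2}-1\le\sqrt{\tfrac12\,\mathbb E'Y\;\mathbb E'e^Y}\le9W_k^{-3/20}\le\frac1{Cw_{k+1}}.$$

The last step uses $w_{k+1}\le2W_k^{1/10}$ and $W_k^{1/20}\ge18C$.

By (10), $\lambda_{k+1}\widetilde M_{k+1}(t)$ is at most the sum of $Y/2$ over $Cw_{k+1}$ consecutive steps. Successive conditioning bounds its exponential moment by $(1+1/(Cw_{k+1}))^{Cw_{k+1}}\le e$. This proves (12).

*Step 3: conclusion.* By (5), $\log W_i\ge(11/10)^{i-b}$, so $(2A)^{i-b}\le(\log W_i)^\beta$. The assumption $\log W_i\le W_b^\gamma$ gives $\lambda\ge(\log W_i)^{\beta+1}$. Hence $\lambda_i\ge\log W_i$, and (12) yields

$$\Pr\{\xi_i(0,1)=1,\ G_i(1)\}\le e^{1-\lambda_i}\le e/W_i\le\tfrac12W_i^{-1/2}.$$

Adding (11) completes the induction. □

### B.5 The tower

Put $c=\gamma/320$ and $E_j=\exp^{(j)}(p^{-c})$. Choose $p_1\le1/2$ so that every $p\le p_1$ has $E_0\ge\max\{W_1,256/\gamma\}$ and $E_1\ge1/p$. Since $e^x\ge2x$, we then have $E_j\ge256\cdot2^j/\gamma$ for all $j$.

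**Lemma 14 (Certified levels at each order).** *Let $p\le p_1$ and $L_j=E_j^{128\cdot2^j/\gamma}$. Then $\epsilon_k(2^j)\le W_k^{-1/2}$ for all $k\ge1$ with $W_k\le L_j$.*

*Proof.* For $j=0$ we have $L_0=p^{-2/5}$, and (8) gives the claim.

Assume the claim for $j$, and put $s=2^j$. Let $b\ge1$ be the largest index with $W_b\le L_j^{1/(32s)}=E_j^{4/\gamma}$. By (5) and maximality, $W_b\ge E_j^{2/\gamma}$.

Condition (9) follows from (8) when $j=0$. When $j\ge1$, it follows from $W_b\ge E_1\ge1/p$. The other hypothesis of Lemma 13 holds because $W_b^{32s}\le L_j$. That lemma covers all levels $k\ge b$ with $W_k$ at most

$$\exp(W_b^\gamma)\ge\exp(E_j^2)=E_{j+1}^{E_j}\ge L_{j+1}.$$

Levels below $b$ follow from monotonicity in the order. □

*Proof of Theorem 3.* Regard every gate of $\Phi$ as plain. Extend it to $\mathbb Z^2$ by letting outside sites start at zero and copy themselves. No gate in $\Lambda$ reads an outside site.

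Let $i\ge1$ be least with $W_i\ge Q^2$. By (5), $W_i\le\max\{W_1,Q^4\}$. Place the circuit at level $i$ and apply Lemma 11 down to level zero. The running time is $H'=HU_i=Q^{O(1)}$.

Encode by repetition. Decode a site by taking the majority of the recursively decoded values of its data sites. By Lemma 11 and induction on the level, every untainted location decodes correctly. Decoding therefore succeeds unless one of the $|\Lambda|H$ top-level locations is faulty.

If $Q\le E_j^{32}$, and in particular if $Q\le E_j$, then $W_i\le L_j$. By (7) and Lemma 14, the failure probability is at most

$$|\Lambda|H\,W_i^{-1/2}\le\delta.$$

To make the system finite, keep only the physical sites within distance $H'$ of the squares representing $\Lambda$, and read missing inputs as zero. This leaves $Q^{O(1)}$ sites. Given a compatible run on them, add independent faults outside and write the same values at faulty sites inside. The resulting compatible run on $\mathbb Z^2$ agrees with the finite one, at time $t$, within distance $H'-t$ of those squares. The decoded outputs are therefore the same. □

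*Proof of Theorem 1.* We have $2^j\le r\le2^{j+1}-1$.

For the upper bound, let $H\ge\exp^{(j)}(p^{-2})$. Theorem 2 gives $(r,p)$-compatible runs from $x^0$ and $x^1$ whose final laws are within $1/4$ in total variation. Their risks sum to at least $3/4$, so one exceeds $1/3$.

For the lower bound, apply the preceding construction to one site copying itself for $\lceil E_j\rceil$ steps, with $\delta=1/3$. Here $Q=3\lceil E_j\rceil\le E_j^{32}$, which the proof above covers. The resulting memory is certified at a horizon $H'\ge E_j$, and it embeds in a coordinate plane of $\mathbb Z^D$.

The last assertion follows from $\log^*(\exp^{(j)}(x))=j+\log^*x$ for $x\ge1$. □

## C The role of the assumptions

*Proof of Proposition 4.*

(a) Use the graph of Lemma 10. Store the bit by repetition, update each vertex by the depth-21 recursive majority of its neighbors, and decode by global majority. Suppose at most $N/d$ vertices are wrong and at most $N/(2d)$ faults occur. By Lemma 10, at most $N/d$ vertices are wrong after the step. Pairwise independence and $p\le1/(4d)$ give

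$$\Pr\{|F_t|>N/(2d)\}\le\frac{Np}{(N/(4d))^2}\le\frac{4d}N.$$

A union bound over the $H$ steps proves the claim.

(b) The law that has $F=\Lambda$ with probability $p^r$ and $F=\varnothing$ otherwise satisfies all the upper bounds. The mixture of $\pi$ with weight $\eta$ on $F=\Lambda$ satisfies (2) to accuracy $\eta$.

In either case, $F=\Lambda$ has probability at least $\theta$, where $\theta=p^r$ or $\theta=\eta$. Let the run from $x^1$ alter nothing. The first time $F_t=\Lambda$, let the run from $x^0$ jump to the fault-free evolution of $x^1$. For $H\ge2/\theta$, the final laws are within $e^{-2}<1/3$ in total variation, so one risk exceeds $1/3$.

(c) By Theorem 2, some $\nu$-run from some $x^a$ has risk at least $3/8$. Keep its fault sets, which are independent with law $\nu$, and write $1-a$ at every faulty site. By monotonicity, the new run lies above the old one at all times if $a=0$, and below it if $a=1$. The decoder is nondecreasing, so it errs on the new run whenever it errs on the old one. □
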